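# An $n^{\Omega(1)}$ Hardness of Approximation for Undirected Disjoint Paths and Unsplittable Flow, if 3-SAT Needs Time $2^{N/\mathrm{polylog}\,N}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum edge-disjoint paths problem (EDP) in undirected graphs with $n$ nodes, for which Chekuri, Khanna and Shepherd gave an $O(\sqrt n)$ approximation. Assume that, for some constant $C$, 3-SAT with $N$ clauses has no randomized algorithm with running time $2^{N/(\log N)^C}$. We prove that there is then an $\varepsilon>0$ such that no polynomial time algorithm approximates EDP within $n^{\varepsilon}$. This holds in planar graphs of maximum degree 3, and it extends to node-disjoint paths and to unsplittable flow. The best previous hardness factor, proved under a weaker assumption, was $n^{\Omega(1/(\log\log n)^2)}$. Our main tool is a test that commits a prover to a permutation that is too long to be sent.

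**ACM Classification:** F.2.2, G.2.2

**AMS Classification:** 68Q17, 68W25

**Key words and phrases:** edge-disjoint paths, unsplittable flow, hardness of approximation, planar graphs, entropy

## 1 Introduction

An instance of the *edge-disjoint paths problem* (EDP) is a graph with $n$ nodes and a list of pairs of nodes, whose ends are called *terminals*. A set of pairs is *routable* if its pairs can be joined by edge-disjoint paths, and the goal is to route as many pairs as possible. In the *node-disjoint paths problem* (NDP) the paths may not share nodes. In the *unsplittable flow problem* (UFP) edges have capacities and pairs have demands. A UFP instance is *no-bottleneck* if no demand exceeds any capacity, so EDP is a special case.

Chekuri, Khanna and Shepherd [8] gave an $O(\sqrt n)$ approximation for EDP and no-bottleneck UFP in undirected graphs and in directed acyclic graphs. This matches the integrality gap of the flow relaxation. In directed graphs no other method does much better, since a factor of $n^{1/2-\varepsilon}$ is NP-hard [15], even for acyclic graphs [7].

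The undirected case has been harder to understand. A polylogarithmic ratio is possible once each edge may be used twice [12]. Without congestion, the hardness factor rose from $\log^{1/2-\varepsilon}n$ [1] to $2^{\Omega(\sqrt{\log n})}$ [10]. Chuzhoy, Kim and Nimavat [11] then proved a factor of $n^{\Omega(1/(\log\log n)^2)}$, assuming that $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{n^\delta})$ for some $\delta>0$. These results leave open whether undirected EDP has an $n^\varepsilon$ approximation for every $\varepsilon>0$. We give a reduction with a fixed polynomial gap.

**Theorem 1.1.** *For every constant $C\ge1$ there are $\varepsilon>0$ and a randomized algorithm with the following properties. Given a 3-CNF $\varphi$ with $N$ clauses, $N$ large, it runs in time $2^{N/(\log N)^C}$. It outputs an integer $R$ and an EDP instance on an undirected planar graph with $n$ nodes, maximum degree 3, and terminals of degree 1.*

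- *If $\varphi$ is satisfiable, then $R$ pairs are routable.*
- *Otherwise, with probability at least $9/10$, every routable set has fewer than $R/n^\varepsilon$ pairs.*

The theorem is unconditional. To turn it into a lower bound we need the following.

**Hypothesis H.** *For some constant $C$, no bounded-error randomized algorithm solves 3-SAT with $N$ clauses in time $O(2^{N/(\log N)^C})$.*

**Corollary 1.2.** *Under Hypothesis H there is an $\varepsilon>0$ such that none of EDP, NDP and no-bottleneck UFP has a randomized polynomial time $n^\varepsilon$ approximation, even in undirected planar graphs of maximum degree 3.*

To obtain the corollary, apply the theorem with $C+1$, and note that edge-disjoint paths in its instances are node-disjoint. Together with [8], it shows that under H the best ratio for these problems is $n^{\Theta(1)}$.

Hypothesis H is weaker than the randomized exponential time hypothesis (ETH) [17], because it tolerates a fixed polylogarithmic saving in the exponent. The distinction matters: the authors of [19] pronounce ETH dead, and assume only that time $2^{N^{1-\delta}}$ is impossible. Hypothesis H is stronger than that assumption and than the one in [11]. We know of no algorithm that refutes H, but we do not prove Corollary 1.2 from those weaker assumptions.

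We now outline the proof. We first show that planar EDP can simulate a short conversation with two provers, and can force some of their messages to be nearly uniform. A polynomial gap requires an error exponentially small in the length of the conversation. For the reduction to be fast, this length must be well below $N$.

The natural protocol asks one prover for a list of $t$ small polynomials, which is too long. However, there are only $t^{o(1)}$ such polynomials, so the *sorted* list takes $o(t)$ bits. The permutation that sorts the list is never sent. Instead the provers apply it to random strings, and we show that successful provers must be using an actual permutation (Section 3.3).

Several ingredients come from earlier work. Applying separators to routings, and letting competing pairs share a terminal, follow [11]. Overlaying random copies of an instance follows [9]. Running one proof system on many coordinates in parallel follows [16]. That a permutation together with a histogram can hold a superlinear number of bits underlies the exact lower bounds of [13]. The algebraic encoding is standard [2, 5], and our use of conditioning is in the spirit of [22].

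Section 2 collects the tools, and Section 3 proves Theorem 1.1.

## 2 Preliminaries

Logarithms are to base 2. For a tuple $U$ indexed by $[t]$ and a set $S\subseteq[t]$, we write $U_S$ for the restriction and $\bar S$ for the complement.

**Entropy:** If $X$ takes values in a specified set $\mathcal X$, its *deficit* given $Y$ is $\log|\mathcal X|-H(X\mid Y)$. Conditioning also on $Z$ increases the deficit by at most $H(Z\mid Y)$. Suppose $\mathcal X$ is a product. Then the deficit of $X$ bounds the deficit of any group of coordinates given other coordinates. It also bounds the sum of the deficits of the single coordinates.

**Lemma 2.1.**

(a) *If $Y$ specifies a subset of $\mathcal X$ of density at most $1/\lambda$, then $X$ lies in it with probability at most $(1+\text{deficit of }X\text{ given }Y)/\log\lambda$.*

(b) *There is a list of at most $\lambda$ values, depending on $Y$, that misses $X$ with probability at most $H(X\mid Y)/\log\lambda$.*

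(c) $H(V\mid Y)\le I(X;\tilde X\mid Y)+H(V\mid X,Y)+H(V\mid\tilde X,Y)$.

(d) *For tuples $U,V$ and an independent uniform set $T\subseteq[t]$,*
$$\mathbb E_T\sum_{i\notin T}H(V_i\mid U_i,U_T,V_T)\le \mathbb E_T\,H(V_T\mid U_T).$$

*Proof.* For (a), if the probability is $p$, then $H(X\mid Y)\le1+\log|\mathcal X|-p\log\lambda$. For (b), list the values of conditional probability at least $1/\lambda$ and use Markov's inequality. Part (c) follows from $I(V;X\mid Y)\le I(\tilde X;X\mid Y)+H(V\mid\tilde X,Y)$. In (d), the left side equals $\mathbb E_T\sum_{i\in T}H(V_i\mid U_T,V_{T\setminus\{i\}})$, and the chain rule applies. □

### 2.1 Two tools from proof checking

We use Dinur's short assignment testers [14, Section 9]. Given a circuit of size $s$, they produce in polynomial time $s(\log s)^{O(1)}$ constraints, each on $O(1)$ input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input is at relative distance at least $\delta$ from every accepted input, each extension violates an $\Omega(\delta)$ fraction.

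**Lemma 2.2.** *There are constants $c_0,\Delta,\varepsilon_0>0$ such that, given a 3-CNF $\varphi$ with $N$ clauses and an integer $\kappa\le\sqrt N$, one can compute in polynomial time:*

- *a multigraph on $[t]$ of maximum degree at most $\Delta$, where $N/\kappa\le t\le (N/\kappa)(\log N)^{c_0}$, with $O(\kappa^3)$ Boolean variables on each vertex and edge;*
- *for each vertex $i$, a 3-CNF $\varphi_i$ in the variables of $i$ and its edges.*

*If $\varphi$ is satisfiable, one assignment satisfies all the $\varphi_i$. Otherwise every assignment violates at least $\varepsilon_0t$ of them.*

*Proof.* Split the variables into $\kappa$ groups of size $O(N/\kappa)$. Split the clauses into $O(\kappa^3)$ batches, each with $O(N/\kappa)$ clauses and involving at most three groups. Fix a systematic code with constant rate, constant relative distance and linear-size encoding circuits [23]. Its messages have $O((N/\kappa)\log N)$ bits, enough to describe a batch or an assignment to a group.

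Consider a circuit that takes four strings. It checks that they are codewords, and that the first three messages satisfy the batch described by the fourth. With a sorting network for the lookups, its size is $(N/\kappa)(\log N)^{O(1)}$. Apply the tester to this single circuit, and let $t$ be the number of constraints. Repeat them all equally, if necessary, so that $t\ge N/\kappa$.

Now run the tester on all batches at once. For each codeword position introduce a *word* holding one bit per group. For each auxiliary bit introduce a word holding one bit per batch. The encoded batch descriptions are constants. Each tester constraint becomes its conjunction over all batches, which is a constraint on $O(1)$ words.

If $\varphi$ is satisfiable, so are these constraints. Otherwise, given values for the words, decode each group's string to a nearest codeword. Some batch is violated by the decoded assignment. The four strings of this batch are then at relative distance $\Omega(1)$ from every accepted input, so $\Omega(t)$ constraints fail.

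Finally, as in [21], make each constraint a vertex with private copies of its words. Join the copies of each word by a constant-degree expander, and put a further copy on each edge. The formula $\varphi_i$ says that constraint $i$ holds and that its copies equal those on its edges. If only $\varepsilon t$ formulas fail, then by expansion all but $O(\varepsilon t)$ private copies hold the plurality value of their word. Hence $\varepsilon=\Omega(1)$ when $\varphi$ is unsatisfiable. □

Let $\mathbb F$ be a field of size $q$. A *line* in $\mathbb F^m$ is a map $\ell(\eta)=\ell_0+\eta\ell_1$. We use the low-degree test of Arora and Sudan [3] in the following form, where $c\ge2$ is an absolute constant. Let $p\le1/2$ and $q\ge(2D/p)^c$. Suppose that, on a random line, $f:\mathbb F^m\to\mathbb F$ has expected agreement at least $p$ with the best univariate polynomial of degree at most $D$. Then $f$ has agreement at least $p^c$ with a polynomial of total degree at most $D$.

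**Lemma 2.3.** *Let $2\le 2D\le q^{1/(2c)}$ and $1/\log q\le\theta\le1/(6c)$. Let $E\subseteq\mathbb F^m\times\mathbb F$ have at most $q^\theta$ pairs above each point. One can remove from $E$ the graphs of at most $2q^{(3c+1)\theta}$ polynomials of degree at most $D$ so that the remainder $E_0$ has the following property. For all but a $q^{-\theta}$ fraction of lines $\ell$, every univariate $g$ of degree at most $D$ has $(\ell(\eta),g(\eta))\in E_0$ for at most $q^{1-\theta}$ values of $\eta$.*

*Proof.* Suppose the current remainder fails the property. Choose $f(z)$ uniformly among the values above $z$ in $E_0$, and put $f(z)=z_1^{D+1}$ if there are none. Some choice of $f$ passes the test with $p=q^{-3\theta}$. The resulting polynomial agrees with $z_1^{D+1}$ on a fraction at most $(D+1)/q\le p^c/2$. Its graph therefore contains at least $q^mp^c/2$ pairs of $E_0$. Remove this graph and repeat. Since $|E|\le q^{m+\theta}$, the bound follows. □

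### 2.2 Routing through nested boxes

**Lemma 2.4.** *Let $\mathcal T$ be a rooted tree whose nodes have integer widths that do not increase from parent to child and equal 1 at the leaves. In time polynomial in $|\mathcal T|$ and the root width, one can build a planar graph of maximum degree 3, with one terminal of degree 1 for each leaf, such that the following hold.*

(a) *Let $F$ be a linearly ordered set of pairs with distinct terminals. Suppose that, for every node of $\mathcal T$, the pairs with a terminal below it lie in an interval of length at most its width. Then $F$ is routable.*

(b) *Let $F$ be routable. Suppose that all nodes at some depth have width $w$, and that the terminals of each pair lie below two different such nodes. Then, after discarding at most $|F|/6$ pairs, we can split $F$ into clusters of at most $c_1w$ pairs so that each node of that depth has terminals of at most one cluster below it. Here $c_1$ is an absolute constant.*

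*Proof.* A *shifter* with $p$ columns consists of $p$ vertical paths, each with $2p^2$ nodes. In row $i$, columns $j$ and $j+1$ are adjacent when $i\equiv j\pmod 2$. It can join any set of top nodes to any equally large set of bottom nodes, in order, by disjoint paths. To do so, move the paths one column at a time to the far left, and then out to their targets.

A tree node of width $w$ becomes a *box* with $w$ edges at its top and $w$ at its bottom. The box of a leaf is a single node with a top edge, a bottom edge and a pendant terminal. Any other box is a vertical stack of shifters with $3w$ columns, with one child box between each two consecutive shifters. The child is attached to middle columns. The leftmost $w$ and rightmost $w$ columns pass it by vertical edges. The outer edges of the root box are deleted.

(a) Give each box the smallest interval containing the pairs that have a terminal in it. These intervals are nested. Route every pair downwards from its higher terminal, keeping the paths in the given order from left to right. At a child box, the paths in its interval go through it, earlier paths pass on its left, and later paths pass on its right. If its interval is empty, all paths pass on the left. The widths suffice, and the shifters make the required moves.

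(b) The paths are node-disjoint. The boxes at the given depth lie in disjoint discs, and each disc meets at most $2w$ paths. Associate with each pair the union of its path and its two end discs. The intersection graph of these connected sets is a string graph. Two sets meet only if the path of one meets an end disc of the other. So any $f$ pairs induce at most $4wf$ edges.

By Lee's theorem [18], a string graph with $e$ edges has $O(\sqrt e)$ vertices whose removal leaves components with at most $2/3$ of the vertices each. Apply this recursively while a component has more than $c_1w$ pairs. Splitting a component of size $f$ costs $O(\sqrt{w/f})$ per pair. These costs form a geometric series with sum $O(1/\sqrt{c_1})$, which is at most $1/6$ for large $c_1$. The final components are the clusters. □

## 3 Proof of Theorem 1.1

Section 3.1 reduces an abstract problem about transcripts to EDP. Section 3.2 builds transcripts from a formula. Sections 3.3 and 3.4 prove soundness.

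### 3.1 From transcripts to paths

A *system* is a finite set of *transcripts*. Each transcript has *questions* $x_1,x_2,x_3,y_1,y_2$ and *answers* $a_1,a_2,a_3$, taken from finite sets denoted by the corresponding capital letters. The *size* of the system is the number of transcripts plus the sizes of these sets. Put $h=|X_1||X_2||X_3|$. We require
$$|X_1|\le|Y_1|,\qquad |Y_1||A_1|\le|X_2|,\qquad h\le|Y_1||Y_2|.$$
We also require that $x_1$ be the image of $(y_1,y_2)$ under a fixed map $Y_1\times Y_2\to X_1$ whose fibres all have the same size.

The system is *perfect* if it has a set of $h$ transcripts on which:

- both $(x_1,x_2,x_3)$ and $(y_1,y_2)$ are injective;
- $a_1$ is a function of $x_1$, $a_2$ is a function of $y_1$, and $a_3$ is a function of $(x_1,x_2)$.

A *$\delta$-strategy* is a random transcript, together with a random variable $J$, such that:

- **(S1)** $(x_1,x_2)$ has deficit at most $\delta$ given $J$;
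- **(S2)** $H(a_1\mid x_1,J)\le\delta$;
- **(S3)** $H(y_1,a_2\mid J)\le\log|Y_1|+\delta$;
- **(S4)** $y_2$ has deficit at most $\delta$ given $(y_1,a_2,J)$;
- **(S5)** $x_3$ has deficit at most $\delta$ given $(x_1,x_2,a_1,a_3,J)$.

**Proposition 3.1.** *A randomized polynomial time algorithm maps a system to an integer $R$ and an EDP instance of the kind in Theorem 1.1. If the system is perfect, $R$ pairs are routable. With probability at least $9/10$, the following holds for every $g\ge1$: if at least $R/g$ pairs are routable, then the system has an $O(\delta_0)$-strategy, where $\delta_0=\log(2g|Y_1||Y_2|/h)$.*

*Proof.* We first describe an *overlay* for sets $X,A$ and a bound $B$. Let $L=(4B|X||A|)^4$, and choose independent random permutations $\psi_{x,a}$ of $[L]$. View each triple $(x,a,j)$ as an edge between $j\in[L]$ and $(x,\psi_{x,a}(j))\in X\times[L]$. For $2v+1\le B$, the probability that some $v$ vertices span $2v+1$ edges is at most
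$$(2|X|L)^v\,(v|X||A|)^{2v+1}\,(2B/L)^{2v+1}\le32^{-v}.$$
So, except with probability $1/31$, the overlay is *sparse*: any $e\le B$ edges touch at least $e/2$ vertices.

Let $w_3=h$. For $i=3,2,1$ in turn, take an overlay $\psi^i$ on $[L_i]$ with bound $c_1w_i$, and put $w_{i-1}=w_iL_i$. The overlays $\psi^1,\psi^2,\psi^3$ are for $(X_1,A_1)$, $(Y_1,A_2)$ and $(X_2,A_3)$ respectively. Let $R=w_0=hL_1L_2L_3$.

Each transcript and each $(j_1,j_2,j_3)\in[L_1]\times[L_2]\times[L_3]$ give a pair of terminals with the following addresses.

| Depth | Left address | Right address |
|---|---|---|
| 1 | $P_1=(x_1,\psi^1_{x_1,a_1}(j_1))$ | $Q_1=j_1$ |
| 2 | $P_2=(P_1,j_2)$ | $Q_2=(Q_1,y_1,\psi^2_{y_1,a_2}(j_2))$ |
| 3 | $P_3=(P_2,x_2,\psi^3_{x_2,a_3}(j_3))$ | $Q_3=(Q_2,j_3)$ |
| leaf | $(P_3,x_3)$ | $(Q_3,y_2)$ |

All tuples of these shapes, with a common root, form a tree. Give depth $i$ the width $w_i$ for $0\le i\le3$, and apply Lemma 2.4.

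Suppose the system is perfect. Take the $R$ pairs arising from its $h$ transcripts, and order them lexicographically by $(j_1,j_2,j_3)$. On these pairs, each of $P_i$ and $Q_i$ determines $j_1,\dots,j_i$, and each leaf determines the pair. So Lemma 2.4(a) applies.

Now suppose that the overlays are sparse and that $R/g$ pairs are routable. Apply Lemma 2.4(b) at depths 1, 2 and 3. At least half the pairs remain. Write $\#(\cdot)$ for the number of values that a tuple takes on them. We apply sparsity within groups of pairs and sum over the groups.

Grouping by the depth-1 cluster gives
$$\#(x_1,a_1,j_1)\le2\,\#P_1+2\,\#Q_1\le4L_1|X_1|.\tag{1}$$
Next group by the depth-2 cluster and $j_1$. The group is determined by $Q_2$, and also by $(P_2,j_1)$. By (1), $\#(P_2,j_1)\le4L_1L_2|X_1|$. Hence
$$\#(j_1,y_1,a_2,j_2)\le2\,\#Q_2+2\,\#(P_2,j_1)\le10L_1L_2|Y_1|.\tag{2}$$
Finally group by the depth-3 cluster and $P_2$. The tuple $(Q_3,P_2)$ is determined by $j_3,x_1,a_1$ and the tuple counted in (2). Using $|Y_1||A_1|\le|X_2|$, we get
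$$\#(P_2,x_2,a_3,j_3)\le2\,\#P_3+2\,\#(Q_3,P_2)\le22L_1L_2L_3|X_1||X_2|.\tag{3}$$

Choose a remaining pair uniformly, and let $J=(j_1,j_2)$. The terminals are distinct, so both leaf addresses have deficit at most $\delta_0$. With (1)–(3), this gives
$$H(a_1,j_1\mid P_1),\quad H(a_2,j_2\mid Q_2),\quad H(a_3\mid P_3)\ =\ O(\delta_0).\tag{4}$$
The right leaf contains $(j_1,y_1,y_2)$, so by the fibre condition $(j_1,x_1)$ has deficit at most $\delta_0$. Now (1) gives (S2).

The tuple $(j_2,x_2)$ has deficit at most $\delta_0$ given $P_1$. By (4), its deficit given $(j_1,x_1)$ is $O(\delta_0)$. So $(J,x_1,x_2)$ has deficit $O(\delta_0)$. This gives (S1) and, with (2), also (S3).

Lastly, $y_2$ given $Q_2$ and $x_3$ given $P_3$ have deficit at most $\delta_0$. With (4), this gives (S4) and (S5). □

### 3.2 The transcripts

Fix $C$, and apply Lemma 2.2 with $\kappa=\lceil(\log N)^{C+c_0+1}\rceil$. Let $q$ be a prime between $(\log N)^c$ and $2(\log N)^c$,where $c$ is the constant of Lemma 2.3. Then $t\log q=o(N/(\log N)^C)$.

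**Polynomials:** Let $K=\{0,1,\dots,\lceil(\log N)^{1/4}\rceil\}\subset\mathbb F$. For a constant $m_0$ depending on $C$, index the variables of $\varphi_i$ by $K^{m_0}$. The variables of the $l$th edge at $i$ occupy $\{l\}\times K^{m_0-1}$, in the same way at both ends of that edge. Put $m=3m_0+3$, $r=\Delta+4$ and $D=2mr|K|$.

Write a point of $\mathbb F^m$ as $u=(u^1,u^2,u^3,\beta_1,\beta_2,\beta_3)$. A clause is described by a point of $K^m$ that lists its three variables and the values that satisfy its literals. Let $\chi_i$ be the low-degree extension of the indicator of the clauses of $\varphi_i$. Suppose $f$ is the low-degree extension of a satisfying assignment. Then the left side below vanishes on $K^m$, so division gives polynomials $g_1,\dots,g_m$ of degree at most $2m|K|$ with
$$\chi_i(u)\prod_{l=1}^3\bigl(f(u^l)-\beta_l\bigr)=\sum_{j=1}^m g_j(u)\prod_{a\in K}(u[j]-a).\tag{5}$$
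Here $u[j]$ is the $j$th coordinate of $u$. Conversely, if any polynomials satisfy (5), then setting to true exactly the variables where $f=1$ satisfies $\varphi_i$. We regard $F_i=(f,g_1,\dots,g_m)$ as a map $\mathbb F^m\to\mathbb F^{m+1}$, and read $f(x)$ from the first component of $F_i(x,0)$.

A *seed* $\omega$ consists of a point $u_i\in\mathbb F^m$ for each vertex and a point $u_e\in\mathbb F^{m_0-1}$ for each edge. It specifies two kinds of *checks*. At vertex $i$, equation (5) must hold at $u_i$. At edge $e$, the values $f(l,u_e)$ at its two ends must agree, each end using its own number $l$ for $e$. The checks read $F_i$ at points $p_{i,1},\dots,p_{i,r}$, where we repeat a point if necessary.

Let $I_i:\mathbb F\to\mathbb F^m$ be the curve of degree less than $r$ with $I_i(l)=p_{i,l}$. A *context* $\gamma$ is a seed together with vectors $c_i,d_i\in\mathbb F^m$ for each $i$. It defines surfaces
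$$\gamma_i(\xi,\eta)=I_i(\xi)+c_i\prod_{l=1}^r(\xi-l)+\eta\,d_i .$$
Let $\Xi=(\mathbb F\setminus[r])\times\mathbb F$.

A *type* is a polynomial map $\mathbb F^2\to\mathbb F^{m+1}$ of degree at most $D$. There are $q^{O(D^2)}=t^{o(1)}$ types. Fix an order on them. The key fact is that **there are only $2^{o(t)}$ sorted lists of $t$ types.**

The *symbol* of a type $\alpha$ at $\zeta\in\Xi$ is
$$\bigl(\zeta,\ \alpha(\zeta),\ \alpha(1,0),\dots,\alpha(r,0)\bigr)\ \in\ \Sigma=\Xi\times(\mathbb F^{m+1})^{r+1}.$$

**Designs:** Let $M=q^\mu$ for a large integer constant $\mu$. We attach to each symbol $\sigma$ a map $\Gamma_\sigma:[M^2]\times[q]\to[M]$. We call $w\in[M^2]$ a *block*, and $\Gamma_\sigma(w,k)$ its $k$th *point*. We need three properties.

- **(G1)** For each $\sigma$, prescribing the $k$th point leaves at most $2M$ blocks.
- **(G2)** For each $\sigma$, prescribing the points at two distinct indices leaves at most $10\log M$ blocks.
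- **(G3)** Let $\sigma\ne\sigma'$, and give each point $u$ a list $\Lambda(u)$ of at most $M^{0.1}$ points. Then at most $M^{1.5}$ blocks $w'$ admit distinct $k'_1,k'_2,k'_3$ and some $w,k_1,k_2,k_3$ with $\Gamma_{\sigma'}(w',k'_l)\in\Lambda(\Gamma_\sigma(w,k_l))$ for $l=1,2,3$.

Random maps have these properties once $q^6,|\Sigma|^2\le M^{0.1}$. The first two are binomial tail bounds, with means $M$ and 1. For (G3), fix $\Gamma_\sigma$ and $\Lambda$. Each $w'$ qualifies independently with probability at most $M^2q^6M^{-2.7}\le M^{-0.6}$. So the failure probability is at most $2^{-M^{1.5}}$, while there are at most $(M+1)^{M^{1.1}}$ choices of $\Lambda$. Since $M$ is polylogarithmic in $N$, we can find the maps by exhaustive search.

**The system:** A transcript consists of the following data.

1. A context $\gamma$ and a tuple $\zeta\in\Xi^t$. We write $\zeta_i=(\xi_i,\eta_i)$ and $z_i=\gamma_i(\zeta_i)$.
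2. Values $b_i,v_{i,1},\dots,v_{i,r}\in\mathbb F^{m+1}$, such that all checks pass when $v_{i,l}$ is used for $F_i(p_{i,l})$. We write $s_i=(\zeta_i,b_i,v_i)\in\Sigma$.
3. A sorted list $\tau$ of $t$ types and, for each $j$, a symbol $s'_j$ of $\tau_j$.
4. Tuples $W,W'\in[M^2]^t$ and $k,k'\in[q]^t$. We write $U_i=\Gamma_{s_i}(W_i,k_i)$ and $U'_j=\Gamma_{s'_j}(W'_j,k'_j)$.

Let $\iota_i\in[2M]$ be the rank of $W_i$ among the blocks whose $k_i$th point under $\Gamma_{s_i}$ is $U_i$. The questions and answers are
$$x_1=z,\quad x_2=(\omega,d,\zeta,W'),\quad x_3=k,\qquad y_1=(\gamma,U),\quad y_2=(\zeta,k,\iota),$$
$$a_1=b,\qquad a_2=U',\qquad a_3=(v,s',W).$$
Since $\xi_i\notin[r]$, the tuples $(z,\omega,d,\zeta)$ and $(\gamma,\zeta)$ determine each other. This gives the fibre condition and $|Y_1||Y_2|=2^th$. The two other size conditions hold for $\mu\ge2m+1$.

If $\varphi$ is satisfiable, the system is perfect. Fix the maps $F_i$ of a satisfying assignment. For each $\gamma$, fix a permutation that sorts the types $F_i\circ\gamma_i$. For each of the $h$ choices of $(\gamma,\zeta,W,k)$, let $s_i$ be the symbol of $F_i\circ\gamma_i$ at $\zeta_i$. Obtain $\tau,s',W',k'$ by applying the permutation. Then $b_i=F_i(z_i)$ depends only on $x_1$. The string $U'$ is the permuted $U$, so it depends only on $y_1$. The pair $(x_1,x_2)$ determines $\gamma$ and hence $a_3$. Each of the two tuples of questions determines the transcript.

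It remains to prove soundness.

**Lemma 3.2.** *There is a constant $\mu$ such that, for large $N$ and unsatisfiable $\varphi$, the system has no $\frac1\mu t\log q$-strategy.*

The lemma implies Theorem 1.1. The system has size $2^{O(t\log q)}$, and so does the graph of Proposition 3.1. Both are built within the required time. Take $g=2^{\varepsilon't\log q}$ for a small constant $\varepsilon'$. Since $\delta_0=\log g+t+1$ and $q\to\infty$, an unsatisfiable formula gives fewer than $R/g$ routable pairs, with probability at least $9/10$. Finally, $g\ge n^\varepsilon$ for a constant $\varepsilon>0$.

Suppose that Lemma 3.2 is false. Then there is a sequence of unsatisfiable formulas, with $N\to\infty$ and $\mu\to\infty$, whose systems have $o(t\log q)$-strategies. From now on $o(\cdot)$ refers to this sequence, along which $m$ and $r$ are fixed. All estimates are uniform in the subsets of $[t]$ that occur. A statement holds for *almost all* indices if the expected number of exceptions is $o(t)$.

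### 3.3 Recovering a permutation

**Lemma 3.3.** *There is a random tuple $\alpha$ of $t$ types, jointly distributed with the strategy, such that:*

- *$\zeta$ has deficit $o(t\log q)$ given $(J,\gamma,\alpha)$;*
- *for almost all $i$, the symbol of $\alpha_i$ at $\zeta_i$ is $s_i$.*

*Proof.* In this proof every entropy and every resampling is also conditioned on $(J,\gamma)$. The relations $\approx,\lesssim,\gtrsim$ allow an error $o(1)$, with entropy measured in units of $t\log M$. We write $A\to B$ if $H(B\mid A)\approx0$. Since $\mu\to\infty$, the tuples $s,s',k,k'$ have negligible entropy, and so does any random subset of $[t]$. We use them freely. For a random set $A$ let $\|A\|=\mathbb E|A|/t$, and write $A\approx B$ if $\|A\triangle B\|\approx0$.

By (S1), (S3) and (S4), and because $\iota$ is a function of $(s,k,W)$,
$$H(W')\gtrsim2,\qquad H(U,U')\lesssim1,\qquad H(W\mid U,U')\gtrsim1.\tag{6}$$
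Let $X=(s,s',W,W')$. By (S5), $k$ has deficit $o(t\log q)$ given $X$.

**Step 1: copies.** For a fixed $S\subseteq[t]$, an *$S$-copy* is a second transcript, drawn independently from the conditional law given $(X,k_S)$. We mark it with a tilde. It has the same law as the original, and $\tilde U_S=U_S$. The tuple $\tilde k_{\bar S}$ has deficit $o(t\log q)$ given $(X,k)$. By Lemma 2.1(a), $\tilde k_i\ne k_i$ for almost all $i\notin S$.

Let $S^*=\{j:U'_j=\tilde U'_j\}$. Outside $S^*$ we have $k'_j\ne\tilde k'_j$. So (G2) gives
$$(U_{\bar S},\tilde U_{\bar S})\to W_{\bar S},\qquad (U',\tilde U')\to W'_{\overline{S^*}}.\tag{7}$$

Take $S=\emptyset$. Then $H(\tilde U\mid U,U')\gtrsim H(W\mid U,U')\gtrsim1$, so $H(U)\approx1$. By (G1), $H(U')\gtrsim H(W')-1\gtrsim1$. Together with (6), this shows
$$U\to U',\qquad U'\to U,\qquad H(W)\approx H(U,W)\approx2,$$
and, for an $\emptyset$-copy,
$$I(U,U';\tilde U,\tilde U')\approx0.\tag{8}$$

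**Step 2: partners.** Call a random set $A$ a *partner* of $S$ if $U_S\to U'_A$ and $\|A\|\gtrsim\|S\|$. We claim that $S^*$ is a partner of $S$.

By (7) and (G1), $H(W\mid U,\tilde U)\lesssim\|S\|$. Hence $H(U,\tilde U)\approx2-\|S\|$. As $H(U_S)\approx\|S\|$, it follows that $I(U;\tilde U\mid U_S)\approx0$. Each of $U$ and $\tilde U$ determines $U'_{S^*}$, so $U_S\to U'_{S^*}$ by Lemma 2.1(c). Moreover,
$$2\lesssim H(W')\lesssim H(U',\tilde U')+\|S^*\|\approx2-\|S\|+\|S^*\|.$$
This proves the claim.

Whenever $U_S\to U'_A$, we have $1\approx H(U')\lesssim\|S\|+1-\|A\|$, and so $\|A\|\lesssim\|S\|$. This has two consequences.

- Any two partners of $S$ are approximately equal, because $U_S$ determines $U'$ on their union.
- Let $A,B$ be partners of disjoint sets $S,T$. Since $I(U_S;U_T)\approx0$, Lemma 2.1(c) gives $U_\emptyset\to U'_{A\cap B}$. So $A\cap B\approx\emptyset$, and $A\cup B$ is a partner of $S\cup T$.

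**Step 3: a map between coordinates.** For every $S$, sample a set $\Phi(S)$ from the law of $S^*$ given $(U,U')$, using fresh randomness. Then $\Phi(S)$ is a partner of $S$. Applying Step 2 to $S\setminus T$, $S\cap T$ and $T\setminus S$ gives, for all $S$ and $T$,
$$\Phi(S\triangle T)\approx\Phi(S)\triangle\Phi(T),\qquad\Phi(S\cap T)\approx\Phi(S)\cap\Phi(T).$$
We now argue as in the long code test [4]. A Boolean function that fails the linearity test with probability $p$ is within $O(p)$ of a parity [6]. Replace each function $S\mapsto[j\in\Phi(S)]$ by its nearest parity, with support $E_j$. This changes $\Phi(S)$ negligibly for a random $S$. It therefore does so for every $S$, since $\Phi(S)\approx\Phi(T)\triangle\Phi(S\triangle T)$ for a random $T$.

If $|E_j|\ge2$, coordinate $j$ violates the intersection rule for at least a quarter of all $(S,T)$, because the error is a nonzero bilinear form. Also $\Phi([t])\approx[t]$. So $|E_j|=1$ for almost all $j$. Let $\pi(j)$ be the element of $E_j$, and put $\pi(j)=1$ in the other cases. Then $\pi^{-1}(S)$ is a partner of $S$ for every $S$. The map $\pi$ is generated from $(U,U')$ and fresh randomness.

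**Step 4: making the map nearly independent.** We claim that a partner of $S$ for a transcript is also a partner of $S$ for an $\emptyset$-copy $\tilde U$ of it. Let $\hat U$ belong to an $S$-copy, with agreement set $S^*$. By (7),
$$(U,\tilde U_{\bar S})\to(U,W_{\bar S})\to(U,\hat U)\to(U',\hat U')\to W'_{\overline{S^*}}\to\tilde U'_{\overline{S^*}}.$$
By (8), $U$ can be dropped from the left side. Since $\|S^*\|\approx\|S\|$, the set $\overline{S^*}$ is a partner of $\bar S$ for the copy. Partners of $S$ and $\bar S$ are approximately complementary, so $S^*$ is a partner of $S$ for the copy. The claim follows from the uniqueness of partners.

Call the given transcript $\Theta^1$, and let $\Theta^2,\Theta^3$ be independent $\emptyset$-copies of it. Draw $\Theta^4$ from the law of the transcript given the pair $(U,U')$ of $\Theta^1$. Let $\Theta^5$ be an $\emptyset$-copy of $\Theta^4$. From now on, generate $\pi$ from $\Theta^5$.

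Being a copy is a symmetric relation, so $\pi^{-1}(S)$ is a partner of $S$ for $\Theta^4$. It is therefore one for $\Theta^1$, and then for $\Theta^2$ and $\Theta^3$. By (8) and data processing, $I(\pi;\Theta^1)\approx0$, so $H(W'\mid\pi)\approx2$. Also, $\pi$ is independent of $\Theta^1$ given $(U,U')$. So by (S4),
$$\zeta\text{ has deficit }o(t\log q)\text{ given }(J,\gamma,\pi).\tag{9}$$

**Step 5: the map preserves symbols.** Superscripts $l=1,2,3$ refer to $\Theta^l$. Let $V^l_i$ be the restriction of $U'^l$ to $\pi^{-1}(i)$. Choose an independent uniform set $T\subseteq[t]$, and let
$$Z=\bigl(\pi,T,(U^l_T,V^l_T)_{l=1,2,3}\bigr).$$
By the partner property and Lemma 2.1(d),
$$\mathbb E_T\sum_{i\notin T}H(V^l_i\mid U^l_i,Z)\approx0.\tag{10}$$
Given $\pi$ and $T$, we have $W_T\to Z$. Hence $H(W'\mid Z)\gtrsim2-2\|T\|=1$.

By Step 2 with $S=\emptyset$, the three points $U'^l_j$ are distinct for almost all $j$. So are the three indices $k'^l_j$. By (G2), $Z$ therefore determines $W'$ on $\pi^{-1}(T)$. The remaining coordinates number $t/2$ in expectation, and they carry entropy $\gtrsim1$. Thus the deficits of $W'_j$ given $Z$, summed over the $j$ with $\pi(j)\notin T$, have expectation $o(t\log M)$.

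By (10) and (G2), $Z$ together with the restriction of $W$ to $\operatorname{im}\pi\setminus T$ determines $W'$. Therefore $1\lesssim2\|\operatorname{im}\pi\setminus T\|=\|\operatorname{im}\pi\|$. So $\pi$ is a bijection apart from $o(t)$ indices, in expectation.

Fix $Z$, and take $j$ with $i=\pi(j)\notin T$. For each $l$, Lemma 2.1(b) gives lists of size at most $M^{0.1}/3$ for $U'^l_j$ given $U^l_i$. Let $\Lambda$ be their union. By (10), for almost all such $j$ we have $U'^l_j\in\Lambda(U^l_i)$ for all three $l$.

Suppose that this holds, that the $k'^l_j$ are distinct, and that $s'_j\ne s_i$. By (G3), $W'_j$ then lies in a set of at most $|\Sigma|^2M^{1.5}\le M^{1.6}$ blocks, determined by $Z$ and $j$. By Lemma 2.1(a), this happens for $o(t)$ indices in expectation. Since $T$ is independent of everything else, $s'_j=s_{\pi(j)}$ for almost all $j$.

Let $\alpha_i=\tau_j$ for the least $j$ with $\pi(j)=i$, and let $\alpha_i=0$ if there is none. This gives the second assertion of the lemma. The first follows from (9), because the sorted list $\tau$ has only $o(t)$ bits of entropy. □

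### 3.4 Recovering an assignment

We now condition only on $J$. Entropy is measured in units of $t\log q$, and $\approx$ and $\to$ refer to these units. A variable is *nearly uniform* if its deficit is $\approx0$. By (S1) and (S2), $(\gamma,\zeta)$ is nearly uniform and $z\to b$. By Lemma 3.3, $\zeta$ is nearly uniform given $(\gamma,\alpha)$. Also, $b_i=\alpha_i(\zeta_i)$ and $v_{i,l}=\alpha_i(l,0)$ for almost all $i$.

**Locality:** We claim that $z_S\to b_S$ for every $S$. Draw a second transcript independently given $(\gamma,\alpha,\xi,\eta_S)$. Then $(\gamma,\zeta,\tilde\eta_{\bar S})$ is nearly uniform. In particular, $\tilde\eta_i\ne\eta_i$ for almost all $i\notin S$, and $d$ is nearly uniform given $(z,\zeta,\tilde\zeta)$.

Since $\tilde z_i-z_i=(\tilde\eta_i-\eta_i)d_i$, we get $H(\tilde z\mid z)\gtrsim m\|\bar S\|$. As $\tilde z_S=z_S$, this means $I(z;\tilde z\mid z_S)\approx0$. We also have $b_i=\tilde b_i$ for almost all $i\in S$, so each of $z$ and $\tilde z$ determines $b_S$. Lemma 2.1(c) proves the claim.

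**Decoding each coordinate:** Let $T$ be an independent uniform set, and put $Z=(T,z_T,b_T)$. Let $\ell_i$ be the line $\gamma_i(\xi_i,\cdot)$, so that $z_i=\ell_i(\eta_i)$. For some $\nu=o(1)$, each of the following quantities has expected sum at most $\nu t\log q$ over $i\notin T$.

1. $H(b_i\mid z_i,Z)$. This follows from locality and Lemma 2.1(d).
2. The deficit of $\ell_i$ given $Z$. The tuple $(\ell_i,\eta_i)_{i\in[t]}$ is nearly uniform, and its coordinates in $T$ determine $Z$.
3. The deficit of $\zeta_i$ given $(\gamma,\alpha,Z)$. This holds because $(\gamma,\zeta_T)\to Z$.

Put $\theta=\sqrt{\nu+1/\log q}$. Fix $Z$, an index $i\notin T$, and one of the $m+1$ components of $b_i$. Lemma 2.1(b) gives lists of size at most $q^\theta$ for this component given $z_i$. They form a set $E\subseteq\mathbb F^m\times\mathbb F$, to which Lemma 2.3 applies. Consider the pair formed by $z_i$ and the component of $b_i$. For almost all $i\notin T$:

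- the pair lies in $E$, by the first bound;
- the line $\ell_i$ is not exceptional in Lemma 2.3, by the second bound and Lemma 2.1(a);
- the pair does not lie in $E_0$.

For the last point, take $g$ to be the relevant component of $\alpha_i(\xi_i,\cdot)$. Membership in $E_0$ then confines $\eta_i$ to at most $q^{1-\theta}$ values determined by $(\gamma,\alpha,Z,\xi_i)$, and the third bound applies with Lemma 2.1(a).

So, for almost all $i\notin T$, the pair lies on the graph of a removed polynomial. Doing this for each component gives a polynomial map $F_i$ of degree at most $D$ with $F_i(z_i)=b_i$. Put $F_i=0$ where this fails. Given $Z$, the map $F_i$ is specified by $O(\theta\log q)$ bits. Hence the third bound remains $o(t\log q)$ when we also condition on $F_i$.

If $\alpha_i\ne F_i\circ\gamma_i$, these two maps agree on an $O(rD/q)\le q^{-1/2}$ fraction of $\Xi$. They agree at $\zeta_i$ for almost all $i\notin T$. By Lemma 2.1(a), they are identical for almost all $i\notin T$. Repeating the argument with $\bar T$ in place of $T$ defines $F_i$ for the other indices. Altogether,
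$$v_{i,l}=F_i(p_{i,l})\quad\text{for almost all }i\text{ and all }l.\tag{11}$$

**The contradiction:** The tuple $(F_i)$ is determined by $(T,z,b)$ and $o(t\log q)$ further bits. The seed $\omega$ is nearly uniform given $(z,b)$, so it is nearly uniform given $(F_i)$.

Every transcript passes all checks. By (11) and the degree bound $\Delta$, the maps $F_i$ pass almost all checks at $\omega$. Each check tests a polynomial identity of degree $O(D)$ at its own coordinate of $\omega$. A false identity holds on at most a $q^{-1/2}$ fraction of points. By Lemma 2.1(a), almost all the identities are true.

Thus, in some outcome, (5) holds identically at all but $o(t)$ vertices, and the two ends of all but $o(t)$ edges give the same values to the edge variables. This yields an assignment that violates only $o(t)$ of the formulas $\varphi_i$, contradicting Lemma 2.2. Lemma 3.2 and Theorem 1.1 follow. □

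## 4 Conclusions

Under Hypothesis H, the $O(\sqrt n)$ ratio of [8] for undirected EDP and no-bottleneck UFP can be improved only in the constant in the exponent. Our $\varepsilon$ is small and depends on $C$, and we have not estimated it.

The saving of $(\log N)^C$ in Theorem 1.1 comes from one place: sorting compresses $t$ types only when each has at most about $\log t$ bits. A test that binds a prover to longer types could weaken the hypothesis. It remains open whether a fixed polynomial factor is NP-hard.

## References

[1] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang: Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy: Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[3] S. Arora and M. Sudan: Improved low-degree testing and its applications. *Combinatorica*, 23, 2003.

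[4] M. Bellare, O. Goldreich, and M. Sudan: Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27, 1998.

[5] E. Ben-Sasson and M. Sudan: Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38, 2008.

[6] M. Blum, M. Luby, and R. Rubinfeld: Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47, 1993.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai: Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proc. FOCS*, 2014.

[8] C. Chekuri, S. Khanna, and F. B. Shepherd: An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2:137–146, 2006.

[9] J. Chuzhoy, M. Dalirrooyfard, V. Grinberg, and Z. Tan: A new conjecture on hardness of low-degree 2-CSP's with implications to hardness of densest $k$-subgraph and other problems. arXiv:2211.05906, 2022.

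[10] J. Chuzhoy, D. H. K. Kim, and R. Nimavat: New hardness results for routing on disjoint paths. arXiv:1611.05429, 2016.

[11] J. Chuzhoy, D. H. K. Kim, and R. Nimavat: Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980, 2017.

[12] J. Chuzhoy and S. Li: A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. arXiv:1208.1272, 2012.

[13] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała: Tight lower bounds on graph embedding problems. *J. ACM*, 64, 2017.

[14] I. Dinur: The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[15] V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd, and M. Yannakakis: Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *J. Comput. Syst. Sci.*, 67, 2003.

[16] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu: Parameterized inapproximability hypothesis under exponential time hypothesis. In *Proc. STOC*, 2024.

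[17] R. Impagliazzo, R. Paturi, and F. Zane: Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[18] J. R. Lee: Separators in region intersection graphs. In *Proc. ITCS*, 2017.

[19] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch: ETH is dead, long live SH. arXiv:2611.02650, 2026.

[21] C. H. Papadimitriou and M. Yannakakis: Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

[22] R. Raz: A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[23] D. A. Spielman: Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 42, 1996.
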